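# On the value of a few extra scenarios, terms and pieces in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much can be gained over an affine policy by a policy that is only slightly more flexible. The setting is two-stage min–max linear optimization with non-negative costs, a non-negative uncertain right hand side, and constraint matrices of arbitrary sign. We show that adding $s$ arbitrary nonlinear terms to an affine policy improves the optimal cost by a factor of at most $s+1$, on every instance and in every dimension. We also show that if the uncertainty set is a polytope of dimension $k\ge1$ with $N$ extreme points and $M$ facets, then affine policies are within a factor $\min\{N,M\}-k$ of the fully-adaptable optimum. These factors are best possible as the dimension grows. In particular, the supremum of the gap over sets with one extreme point more than a simplex is exactly 2. For full-dimensional sets in $\mathbb R^m$, $m+\Theta(\sqrt m)$ extreme points are necessary and sufficient for a gap of order $\sqrt m$. Finally, we show that $K$ affine policies with an arbitrary switching rule improve on a single one by a factor $O(K\log^2K)$, and that a factor arbitrarily close to $K$ occurs for recourse matrices with mixed signs.

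**Keywords** Robust optimization · Affine policies · Lifted decision rules · Finite adaptability

## 1 Introduction

We consider the two-stage problem $\Pi_{Adapt}(\mathcal U)$,

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\ & c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
&Ax+By(b)\ge b,\quad\forall b\in\mathcal U,\\
&x,\ y(b)\ge0,
\end{aligned}\tag{1}
$$

where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $c,d\ge0$, and $\mathcal U\subseteq\mathbb R^m_+$ is non-empty, compact and convex. We assume that (1) is feasible. We do not restrict the signs of $A$ and $B$, and $\mathcal U$ need not be full-dimensional. Let $z_{Aff}(\mathcal U)$ be the optimal value over affine policies $y(b)=Pb+q$, introduced in robust optimization by Ben-Tal et al. [5].

Bertsimas and Goyal [8] prove that affine policies are optimal when $\mathcal U$ is a simplex. They give a set with $m+3$ extreme points on which the ratio $z_{Aff}/z_{Adapt}$ is at least $2-\delta$, and a set with exponentially many on which it is $\Omega(m^{1/2-\delta})$. They also prove an upper bound of $3\sqrt m$ for $A\ge 0$. Their explanation of the first two results is a count: on a simplex an affine policy has exactly enough degrees of freedom, and each further extreme point leaves it one short.

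This suggests a quantitative question. *What does one missing degree of freedom cost?* It is not clear that the cost is bounded. A single new scenario can make every coordinate of a good affine policy negative, and a single nonlinear term can repair all of them at once.

Earlier guarantees depend on other parameters. The bound of Bertsimas and Bidkhori [6] involves the symmetry of $\mathcal U$ and a simplex dilation factor. El Housni and Goyal [12] and El Housni et al. [10] obtain polylogarithmic bounds for $B\ge0$ over budgeted and packing sets. El Housni and Goyal [11] improve the lower bound to $\Omega(\sqrt m)$, using $2m+1$ points. Leclère [17] characterizes when affine policies are exact for all right hand sides, and reports an example of Chen (2026) with a gap on a set that has one vertex more than a simplex. To our knowledge, no upper bound is known that depends only on the number of extra vertices.

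Many methods add degrees of freedom to an affine policy. Examples are lifting [9, 13], elimination of recourse variables [18], and the use of several policies or pieces [4, 7]. We compare affine policies with two classes of such extensions.

**Definition 1** (i) A policy has *$s$ nonlinear terms* if $y(b)=Pb+q+R\varphi(b)$, where $R\in\mathbb R^{n_2\times s}$ and $\varphi:\mathcal U\to\mathbb R^s$ is an arbitrary function. Let $z_s(\mathcal U)$ be the infimum of the cost in (1) over such policies, with $\varphi$ also optimized.

(ii) A policy is *$K$-affine* if there are affine maps $y^1,\dots,y^K$ such that $y(b)\in\{y^1(b),\dots,y^K(b)\}$ for all $b\in\mathcal U$. Let $z_{K\text{-}Aff}(\mathcal U)$ be the corresponding infimum.

Class (i) contains every decision rule that adds $s$ lifted coordinates to $b$. It also contains the policies in which $s$ recourse variables are fully adaptable and the others are affine. In class (ii) there is no restriction on the rule that selects the map.

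We obtain the following results.

1. **(Nonlinear terms)** On every instance of (1), $z_{Aff}\le(s+1)\,z_s$.

2. **(Extreme points and facets)** If $\mathcal U$ is a polytope of dimension $k\ge1$ with $N$ extreme points and $M$ facets, then $z_{Aff}\le(\min\{N,M\}-k)\,z_{Adapt}$. For a simplex this is the optimality theorem of [8].

3. **(Tightness)** For all integers $r,n\ge2$ and $m=rn$, there are instances with $B\ge0$ and at most $m+r$ extreme points, or $m+r$ facets, whose gap is at least $rn/(n+r-1)$. Letting $n\to\infty$ shows that the factors in 1 and 2 cannot be reduced.

4. **(Several affine policies)** On every instance of (1), $z_{Aff}=O(K\log^2K)\cdot z_{K\text{-}Aff}$. If $B$ has mixed signs and some right hand sides are fixed at zero, the ratio can be arbitrarily close to $K$.

Sections 2 and 3 prove the first two results, and Sect. 4 gives the examples that match them. Section 5 treats $K$-affine policies.

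## 2 Performance guarantee against policies with $s$ nonlinear terms

**Theorem 1** *For every instance of (1) and every $s\ge0$,*
$$z_{Aff}(\mathcal U)\le(s+1)\cdot z_s(\mathcal U).$$

We regard the pairs $(b,\varphi(b))$ as points of a convex set lying above $\mathcal U$. We then look for the graph of an affine map inside that set, over a smaller copy of $\mathcal U$.

**Definition 2** Let $Z\subseteq\mathbb R^m\times\mathbb R^s$ be a compact convex set whose projection onto $\mathbb R^m$ is $\mathcal U$, and let $t\ge1$. We say that $Z$ has a *$t$-section* if there are $b^0\in\mathcal U$ and an affine map $\eta:\mathbb R^m\to\mathbb R^s$ such that
$$\left(\frac{b+(t-1)b^0}{t},\ \eta(b)\right)\in Z,\quad\forall b\in\mathcal U .$$

For $x\ge0$ and $z\in\mathbb R$, let
$$Y(x,z)=\{(b,y)\mid b\in\mathcal U,\ y\ge0,\ Ax+By\ge b,\ c^Tx+d^Ty\le z\}.$$

**Lemma 1** *Suppose that $Z$ has a $t$-section and that $(b,Pb+q+Rw)\in Y(x,z)$ for all $(b,w)\in Z$. Then $z_{Aff}(\mathcal U)\le tz$.*

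*Proof* Write $b'=(b+(t-1)b^0)/t$, and set $\tilde x=tx$ and $\tilde y(b)=t(Pb'+q+R\eta(b))$. The map $\tilde y$ is affine and non-negative on $\mathcal U$, and the cost is at most $tz$. Moreover,
$$A\tilde x+B\tilde y(b)\ge tb'=b+(t-1)b^0\ge b,$$
as $b^0\ge0$. □

The next lemma describes the obstruction to a $t$-section. It is a version of the linear programming duality for affine rules [2, 17], written in the trace form familiar from the theory of projection constants.

**Lemma 2** *Let $t>1$, and suppose that $Z$ has no $t$-section. Then there are points $u^1,\dots,u^I\in\mathcal U$ and affine functions $g_i(b,w)=\alpha_i+a_i^Tb+f_i^Tw$, non-negative on $Z$, such that*
$$\sum_i\alpha_i=1,\quad\sum_ia_i=0,\quad\sum_if_i=0,\quad\sum_iu^if_i^T=0,\quad\sum_ia_i^Tu^i<-t.\tag{2}$$

*Proof* Consider the maps $\Phi(b)=(v+b/t,\eta(b))$ on the affine hull of $\mathcal U$, where $v\in\mathbb R^m$ and $\eta$ is affine. Suppose that one of them sends $\mathcal U$ into $Z$. Then the contraction $b\mapsto v+b/t$ maps $\mathcal U$ into itself and has a fixed point $b^0\in\mathcal U$. Hence $v=(1-1/t)b^0$, and $\Phi$ gives a $t$-section.

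Therefore the linear inequalities $g(\Phi(u))\ge0$ in the unknown $\Phi$ have no common solution, where $u$ ranges over $\mathcal U$ and $g$ over the affine functions that are non-negative on $Z$. Finitely many of them already confine $\Phi$ to a compact set: let $u$ range over an affine basis contained in $\mathcal U$, and $g$ over the sides of a box containing $Z$. So some finite subsystem $(g_i,u^i)$ is infeasible.

By Farkas' lemma, after absorbing the multipliers into the $g_i$,
$$\sum_ig_i(v+u^i/t,\ Pu^i+q)=-2\quad\text{for all }v,P,q.$$
Comparing coefficients gives the three homogeneous equations in (2), together with $\sum_i\alpha_i+\frac1t\sum_ia_i^Tu^i=-2$. The function $\sum_ig_i$ is the constant $\sum_i\alpha_i$, which is therefore non-negative. Add 1 to $g_1$, and then divide all the $g_i$ by the new value of $\sum_i\alpha_i$. This gives (2). □

We record two consequences of (2). First, $\sum_ig_i=1$, and
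$$S(b)=\sum_ig_i(b,w)\,u^i\tag{3}$$
does not depend on $w$. Choosing $w$ with $(b,w)\in Z$ shows that the affine map $S$ sends $\mathcal U$ into $\mathcal U$. Its linear part has trace $\sum_ia_i^Tu^i<-t$. Second, for every affine map $\eta$,
$$\sum_ig_i(u^i,\eta(u^i))=1+\sum_ia_i^Tu^i<1-t.\tag{4}$$

**Lemma 3** *Every non-empty compact convex set $Z\subseteq\mathbb R^m\times\mathbb R^s$ has an $(s+1)$-section over its projection onto $\mathbb R^m$.*

*Proof* The case $s=0$ is trivial. Suppose that $s\ge1$ and that there is no such section, and apply Lemma 2 with $t=s+1$. Choose $w^j$ with $(u^j,w^j)\in Z$, and let
$$H_{ij}=g_i(u^j,w^j).$$
The matrix $H$ is non-negative and its columns sum to one. Thus its eigenvalues have modulus at most one.

Let $F$ be the $I\times s$ matrix with rows $f_i^T$, and let $W$ be the $s\times I$ matrix with columns $w^j$. Then $H=H^0+FW$, where $H^0_{ij}=\alpha_i+a_i^Tu^j$. By (2) we have $H^0F=0$, and so
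$$HF=F(WF).$$
If $WF\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\neq0$, then $F\xi\ne0$ and $HF\xi=\lambda F\xi$. Hence all $s$ eigenvalues of $WF$ have modulus at most one, and $\operatorname{tr}(FW)=\operatorname{tr}(WF)\le s$. Therefore
$$0\le\operatorname{tr}H=1+\sum_ia_i^Tu^i+\operatorname{tr}(FW)<1-t+s=0,$$
a contradiction. □

If $Z$ is centrally symmetric, the theorem of Kadec and Snobar [16] gives a projection onto $\{0\}\times\mathbb R^s$ of norm at most $\sqrt s$, and hence a $(1+\sqrt s)$-section. Lemma 3 is its counterpart without symmetry. Section 4 shows that linear growth in $s$ is then unavoidable.

*Proof of Theorem 1* Consider a feasible solution $x$, $y(b)=Pb+q+R\varphi(b)$ of finite worst-case cost $z$. The set
$$Z^0=\{(b,w)\mid(b,Pb+q+Rw)\in Y(x,z)\}$$
is closed and convex, and it projects onto $\mathcal U$. Its fibers are non-empty polyhedra $\{w\mid Gw\ge\gamma(b)\}$, with $G$ fixed and $\gamma$ bounded on $\mathcal U$.

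By Hoffman's bound [15], each fiber contains a point of norm at most $C\|\gamma(b)\|$, where $C$ depends only on $G$. Hence the intersection $Z$ of $Z^0$ with a large box still projects onto $\mathcal U$. Lemmas 3 and 1 give $z_{Aff}(\mathcal U)\le(s+1)z$. □

The signs of the data enter only through Lemma 1. If $b,c,d$ have arbitrary signs, so that packing constraints are allowed, Lemma 3 still applies. It gives an affine policy with the same first stage and no greater cost, feasible on a copy of $\mathcal U$ shrunk by the factor $s+1$ towards one of its points.

## 3 Performance guarantee for polytopes with few extreme points or few facets

**Theorem 2** *Suppose that $\mathcal U$ in (1) is a polytope of dimension $k\ge1$ with $N$ extreme points and $M$ facets. Then*
$$z_{Aff}(\mathcal U)\le(\min\{N,M\}-k)\cdot z_{Adapt}(\mathcal U).$$

We use one lemma for each parameter.

**Lemma 4** *For $s=N-k-1$, we have $z_s(\mathcal U)=z_{Adapt}(\mathcal U)$.*

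*Proof* Let $x,y^*(\cdot)$ be a feasible solution. Number the extreme points so that $b^1,\dots,b^{k+1}$ are affinely independent, and choose $P,q$ with $Pb^j+q=y^*(b^j)$ for $j\le k+1$. Let $R$ have the $s$ columns $y^*(b^j)-Pb^j-q$, for $j>k+1$.

Write each $b\in\mathcal U$ as a convex combination $\sum_j\lambda_j(b)b^j$, and let $\varphi(b)=(\lambda_j(b))_{j>k+1}$. Then
$$Pb+q+R\varphi(b)=\sum_j\lambda_j(b)\,y^*(b^j).$$
This policy is feasible, and its worst-case cost is no greater than that of $y^*$. □

**Lemma 5** *If an affine map $S$ sends $\mathcal U$ into itself, then its linear part, restricted to the direction space of $\mathcal U$, has trace at least $-(M-k)$.*

*Proof* Let $\tau$ be this trace. Fix $\bar b$ in the relative interior of $\mathcal U$. Replacing $S$ by $(1-\varepsilon)S+\varepsilon\bar b$ and letting $\varepsilon\to0$, we may assume that $S$ has a fixed point $b^*$ in the relative interior.

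Let $\sigma(b)\in\mathbb R^M$ be the vector of slacks in the facet inequalities, and let $e$ denote the all-ones vector. Since $\mathcal U$ is bounded, we can scale the slacks so that $e^T\sigma(b)=1$ on the affine hull of $\mathcal U$. Each coordinate of $\sigma(S(b))$ is affine and non-negative on $\mathcal U$. By Farkas' lemma it is a non-negative combination of the slacks. Thus
$$\sigma(S(b))=H\sigma(b)$$
for some non-negative $M\times M$ matrix $H$.

Since $H\sigma(b^*)=\sigma(b^*)>0$, the spectral radius of $H$ is one. The linear span of $\sigma(\mathcal U)$ has dimension $k+1$ and is invariant under $H$, and the trace of $H$ on it is $1+\tau$. The other $M-k-1$ eigenvalues have modulus at most one. Therefore
$$0\le\operatorname{tr}H\le1+\tau+(M-k-1).\qquad\square$$

*Proof of Theorem 2* The factor $N-k$ follows from Lemma 4 and Theorem 1. If $M=k+1$, then $\mathcal U$ is a simplex and $N=M$. So suppose that $t=M-k>1$.

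Take a feasible solution with first stage $x$ and finite cost $z$. As in the proof of Theorem 1, intersect $Y(x,z)$ with a box so that the resulting set $Z$ projects onto $\mathcal U$. If $Z$ had no $t$-section, the map (3) would send $\mathcal U$ into itself with trace less than $-t$. Its linear part takes values in the direction space of $\mathcal U$, so restriction to that space does not change the trace. This contradicts Lemma 5. Lemma 1, with $P=0$, $q=0$ and $R$ the identity, completes the proof. □

For example, let $\mathcal U=\{b\ge0\mid Gb\le h\}$ be a full-dimensional polytope, where $G$ has $L$ rows. Then affine policies are an $L$-approximation, whatever the signs of $A$, $B$ and $G$.

### 3.1 Adding scenarios to a general uncertainty set

Theorem 1 also shows that any guarantee for affine policies survives the addition of a few arbitrary scenarios.

**Corollary 1** *Let $\mathcal U'=\operatorname{conv}(\mathcal U\cup\{b^1,\dots,b^s\})$, where $s\geq1$, all $b^j\ge0$, and $\Pi_{Adapt}(\mathcal U')$ is feasible. Then*
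$$z_{Aff}(\mathcal U')\le(s+1)\big(z_{Aff}(\mathcal U)+z_{Adapt}(\mathcal U')\big).$$

*Proof* Let $x,y(\cdot)$ be an affine solution for $\mathcal U$, and let $x',y'(\cdot)$ be a solution for $\mathcal U'$. Fix $\bar b\in\mathcal U$ and use the first stage $x+x'$. Respond to $b\in\mathcal U$ with $y(b)+y'(b^1)$, and to $b^j$ with $y(\bar b)+y'(b^j)$.

These responses are feasible because $b^1,\bar b\ge0$, and they cost at most the sum of the two worst-case costs. Extend them to $\mathcal U'$ by convex combinations. As in Lemma 4, the resulting policy has $s$ nonlinear terms, so Theorem 1 applies. □

## 4 Tight examples with $(m+r)$ extreme points or facets

**Theorem 3** *Let $r,n\ge2$ be integers and $m=rn$. There are instances of (1) with $A=0$, $c=0$, $B\ge0$, $\mathcal U$ full-dimensional and*
$$z_{Adapt}(\mathcal U)\le1,\qquad z_{Aff}(\mathcal U)\ge\frac{rn}{n+r-1},$$
*in which (i) $\mathcal U$ is the convex hull of $m+r$ points, or (ii) $\mathcal U$ has $m+r$ facets.*

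Partition $\{1,\dots,m\}$ into blocks $G_1,\dots,G_r$ of size $n$, and let $G(j)$ be the block containing $j$. Write $e_j$ for the $j$th unit vector and $\mathbf 1_T$ for the indicator vector of a set $T$. In both instances $d=e$. As in the examples of [8, 11], the columns of $B$ are themselves scenarios.

*Proof of (i)* Let
$$b^j=e_j+\frac1n\big(e-\mathbf 1_{G(j)}\big),\qquad v^l=\frac1n\mathbf 1_{G_l},$$
$$\mathcal U=\operatorname{conv}(b^1,\dots,b^m,v^1,\dots,v^r),\qquad B=[\,b^1\ \cdots\ b^m\,].$$
Differences of the $b^j$ within blocks span all vectors whose block sums vanish. The block sums of the listed points are $(1,\dots,1)$ and the $r$ unit vectors, which are affinely independent. Hence $\mathcal U$ is full-dimensional. The key identity is
$$\frac1n\sum_{j\in G_l}b^j=\frac1n\,e,\quad l=1,\dots,r.\tag{5}$$

Respond to $b^j$ with $e_j$. Respond to $v^l$ with $\frac1n\mathbf 1_{G_l}$, which is feasible by (5). Convex combinations of these responses give $z_{Adapt}(\mathcal U)\le1$.

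Now let $y(\cdot)$ be a feasible affine policy, and let $\bar y=y(e/n)$. By (5), $\sum_{j\in G_l}y(b^j)=n\bar y$ for every $l$. In particular, $y_j(b^j)\le n\bar y_j$. For $j\in G_l$, constraint $j$ in scenario $b^j$ reads
$$y_j(b^j)+\frac1n\sum_{i\notin G_l}y_i(b^j)\ge1.$$
Summing over $j\in G_l$ gives
$$n\sum_{i\in G_l}\bar y_i+\sum_{i\notin G_l}\bar y_i\ge n.$$
Summing over $l$ gives $(n+r-1)\,e^T\bar y\ge rn$. □

*Proof of (ii)* Let $\mathcal U=\{b\ge0\mid\mathbf 1_{G_l}^Tb\le1,\ l=1,\dots,r\}$. Let $B$ have a column $\mathbf 1_T$ for every set $T$ that contains exactly one element of each block. Every extreme point of $\mathcal U$ is dominated by a column, so $z_{Adapt}(\mathcal U)\le1$.

Let $y(\cdot)$ be a feasible affine policy, and again let $\bar y=y(e/n)$. Since $(e-\mathbf 1_T)/(n-1)\in\mathcal U$, non-negativity gives $y_T(\mathbf 1_T)\le n\bar y_T$. Adding the constraints $j\in T'$ in scenario $\mathbf 1_{T'}$ gives
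$$\sum_T|T\cap T'|\,y_T(\mathbf 1_{T'})\ge r.$$
Choose $T'$ uniformly at random. Conditioning on $j\in T'$ and using that $y_T$ is affine,
$$
\begin{aligned}
\mathbb E\big[|T\cap T'|\,y_T(\mathbf 1_{T'})\big]&=\frac1n\sum_{j\in T}y_T\Big(\frac en+e_j-\frac1n\mathbf 1_{G(j)}\Big)\\
&=\frac{(r-1)\bar y_T+y_T(\mathbf 1_T)}n\ \le\ \frac{n+r-1}n\,\bar y_T .
\end{aligned}
$$
Summing over $T$ gives $(n+r-1)\,e^T\bar y\ge rn$. □

Letting $n\to\infty$ shows that both factors in Theorem 2 are best possible. By Lemma 4, so is the factor $s+1$ in Theorem 1, and hence also the one in Lemma 3.

For $r=2$, instance (i) has $m+2$ points and a gap of at least $2-4/(m+2)$. Theorem 2 shows that no full-dimensional set with $m+2$ extreme points has a gap above 2.

For $r=n$, instance (i) has $m+\sqrt m$ points and a gap above $\sqrt m/2$. By Theorem 2, a full-dimensional set needs $m+\Omega(\sqrt m)$ extreme points for a gap of this order.

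## 5 Performance guarantee against $K$ affine policies

Two affine maps can differ by a matrix of full rank. A $K$-affine policy may therefore need many nonlinear terms even when $K=2$, and Theorem 1 gives no bound in terms of $K$. The gain is nevertheless bounded independently of the dimension. Logarithms are to base 2.

**Theorem 4** *For every instance of (1) and every $K\ge2$,*
$$z_{Aff}(\mathcal U)\le300\,K\log^2(4K)\cdot z_{K\text{-}Aff}(\mathcal U).$$

Given $x$ and $z$, the $K$ convex sets $\{b\mid(b,y^l(b))\in Y(x,z)\}$ cover $\mathcal U$. If one of them contained a translate of $\mathcal U/K$, Lemma 1 would give the factor $K$. Akopyan and Karasev [1] prove such a containment for a class of convex partitions. For arbitrary covers it would imply the equal-width case of Bang's affine plank conjecture (see [3]), and we do not prove it. We use instead the additional fact that the map $S$ in (3) sends $\mathcal U$ into itself.

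For each of the $K$ maps we construct a random scenario that is likely to defeat it, whatever is added to that scenario. We then average the $K$ scenarios. This is a randomized form of Bang's idea of summing one point for each plank (see [3]). Let
$$k=\lfloor\log K\rfloor+1,\qquad\rho=4Kk,\qquad n=k+1.$$

**Lemma 6** *Let $t\ge289\,Kk(k+1)$ and $u^1,\dots,u^I\in\mathcal U$. Let $h:\mathbb R^m\to\mathbb R^I$ be an affine map such that*
$$e^Th(b)=1,\qquad S(b):=\sum_ih_i(b)u^i\in\mathcal U\quad\forall b\in\mathcal U,\qquad\sum_ih_i(u^i)<1-t.\tag{6}$$
*Then there is a random point $X\in\mathcal U$ such that*
$$\Pr[h(X)+a\ge0]\le2^{-k}\quad\text{for every }a\in\mathbb R^I\text{ with }e^Ta=K-1.$$

*Proof* On the event in question, $\|h(X)+a\|_1=K$.

For $\nu\ge0$, choose $v^0,\dots,v^\nu\in\mathcal U$ and $\sigma^1,\dots,\sigma^\nu\in\{-1,1\}^I$, and write
$$\psi(b)=\big((\sigma^1)^Th(b),\dots,(\sigma^\nu)^Th(b)\big).$$
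Let $\Delta_\nu$ be the largest absolute determinant, over all such choices, of the matrix with columns $(1,\psi(v^j))$, $j=0,\dots,\nu$. Thus $\Delta_0=1$. The use of maximal determinants below follows the maximal-volume method for low-rank approximation [14].

**Case 1** ($\Delta_k\ge\rho^k$). Take a maximizing choice for $\nu=k$, and let $X$ be uniform on $\operatorname{conv}(v^0,\dots,v^k)$. Then $\psi(X)$ is uniform on a simplex in $\mathbb R^k$ of volume $\Delta_k/k!$. The event confines $\psi(X)$ to a cube of side $2K$ whose center depends only on $a$. Its probability is therefore at most
$$\frac{(2K)^k\,k!}{\rho^k}\le2^{-k}.$$

**Case 2** ($\Delta_k<\rho^k$). Let $\nu<k$ be the largest index below $k$ with $\Delta_\nu\ge\rho^\nu$. Then $\Delta_{\nu+1}\le\rho\Delta_\nu$. Take a maximizing choice for $\nu$. Let $\beta_0(b),\dots,\beta_\nu(b)$ be the affine coordinates of $\psi(b)$ with respect to $\psi(v^0),\dots,\psi(v^\nu)$. They are affine in $b$ and sum to one. By Cramer's rule and maximality, $|\beta_j|\le1$ on $\mathcal U$. Define
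$$r(b)=h(b)-\sum_j\beta_j(b)\,h(v^j).$$

*Claim* $\|r(b)\|_1\le\rho$ for all $b\in\mathcal U$.

Enlarge the maximizing matrix by a column for the point $b$ and a row for a sign vector $\sigma$ with $\sigma^Tr(b)=\|r(b)\|_1$. Subtract $\beta_j(b)$ times column $j$ from the new column, for each $j$. The new column then vanishes except for its last entry, $\sigma^Tr(b)$. Hence $\Delta_\nu\|r(b)\|_1\le\Delta_{\nu+1}\le\rho\Delta_\nu$.

*Claim* Let $\omega_i=\max\{-r_i(u^i),0\}$ and $\Omega=\sum_i\omega_i$. Then $\Omega\ge72\,n\rho$.

Since $\beta_j$ is affine and $e^Th(v^j)=1$, we have $\sum_ih_i(v^j)\beta_j(u^i)=\beta_j(S(v^j))$. This is at least $-1$, because $S(v^j)\in\mathcal U$. Therefore
$$\sum_ir_i(u^i)=\sum_ih_i(u^i)-\sum_{j=0}^\nu\beta_j(S(v^j))<1-t+k.$$
It follows that $\Omega>t-1-k\ge288\,Kk(k+1)=72\,n\rho$.

We now construct $X$. The points
$$\bar u^i=\frac1{\nu+1}\Big(u^i+\sum_j\big(1-\beta_j(u^i)\big)v^j\Big)$$
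are convex combinations of points of $\mathcal U$, and they satisfy
$$(\nu+1)\,h(\bar u^i)=r(u^i)+\sum_jh(v^j).$$
Draw $i_1,\dots,i_n$ independently, with $\Pr[i_p=i]=\omega_i/\Omega$, and let $X=\frac1n\sum_p\bar u^{i_p}$. Then
$$n(\nu+1)\big(h(X)+a\big)=a'+\sum_{p=1}^nr(u^{i_p}),\tag{7}$$
where the vector $a'$ is not random.

On the event, the vector (7) has $\ell_1$-norm $n(\nu+1)K\le n\rho/4$. By the first claim, either the event is empty or $\|a'\|_1\le5n\rho/4$. We may assume the latter.

Call the index $p$ *early* if
$$|a'_{i_p}|+\sum_{p'<p}|r_{i_p}(u^{i_{p'}})|\ge\omega_{i_p}/2,$$
and *late* if
$$\sum_{p'>p}|r_{i_p}(u^{i_{p'}})|\ge\omega_{i_p}/2.$$
In coordinate $i_p$ of (7), the $p$th summand contributes $-\omega_{i_p}$. So on the event every index is early or late.

For any fixed vector $\zeta\ge0$,
$$\Pr[\zeta_{i_p}\ge\omega_{i_p}/2]\le2\|\zeta\|_1/\Omega.$$
Conditionally on $i_1,\dots,i_{p-1}$, the index $p$ is therefore early with probability at most $2(9n\rho/4)/\Omega\le1/16$. A union bound over subsets shows that at least $n/2$ indices are early with probability at most $2^n16^{-n/2}=2^{-n}$. Revealing the draws in reverse order gives the same bound for late indices. The event thus has probability at most $2^{1-n}=2^{-k}$. □

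*Proof of Theorem 4* Consider a feasible $K$-affine solution with first stage $x$, maps $y^1,\dots,y^K$ and cost $z$. Let $Z$ be the intersection of $Y(x,z)$ with a box that contains the graphs of all the $y^l$ over $\mathcal U$. Then $Z$ projects onto $\mathcal U$. Put $t=300K\log^2(4K)$, which is at least $289Kk(k+1)$. By Lemma 1 it suffices to show that $Z$ has a $t$-section.

Suppose that it does not. Take $g_i,u^i$ from Lemma 2, and define
$$h^l_i(b)=g_i(b,y^l(b)).$$
By (2)–(4), each $h^l$ satisfies (6). For every $b\in\mathcal U$ some pair $(b,y^l(b))$ lies in $Z$, and then $h^l(b)\ge0$.

Let $X^1,\dots,X^K$ be independent, with $X^l$ given by Lemma 6 for $h^l$. Set $b=\frac1K\sum_lX^l\in\mathcal U$. Then
$$Kh^l(b)=h^l(X^l)+\sum_{l'\ne l}h^l(X^{l'}).$$
The last sum is independent of $X^l$, and its coordinates add up to $K-1$. Hence $\Pr[h^l(b)\ge0]\le2^{-k}<1/K$ for each $l$. With positive probability no $h^l(b)$ is non-negative, a contradiction. □

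### 5.1 An example in which $K$ policies gain a factor close to $K$

**Theorem 5** *For every $K\ge2$ and every prime $p>K$, there is an instance of (1) with $A=0$ and $c=0$ such that*
$$z_{Aff}(\mathcal U)\ge1,\qquad z_{K\text{-}Aff}(\mathcal U)\le\frac1K+\frac2p.$$
*In this instance $B$ has mixed signs and some right hand sides are identically zero.*

*Proof* Index the uncertain demands by $\mathbb F_p^2$. For $l=1,\dots,K$, let $\mathcal D_l$ be the family of the $p^2$ sets
$$\{(\tau,\ l\tau^2+\alpha\tau+\beta)\mid\tau\in\mathbb F_p\},\quad\alpha,\beta\in\mathbb F_p.$$
Each set has $p$ elements, and sets from different families share at most two. For uniform $\alpha,\beta$, the values at two distinct arguments $\tau$ are independent and uniform. Consequently, for $T$ uniform in $\mathcal D_l$, the first and second moments of $\mathbf 1_T$ do not depend on $l$.

The demand $b$ ranges over the convex hull of all the vectors $\mathbf 1_T$. The recourse variables are $w^l\in\mathbb R_+^{p^2}$ and $\theta_l\ge0$, for $l=1,\dots,K$. The cost is $\sum_l\theta_l$, and the constraints are
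$$\sum_lw^l\ge b,\qquad p\,\theta_l-\mathbf 1_T^Tw^l\ge0,\quad\forall l,\ \forall T\in\mathcal D_l.$$

Let the $l$th affine map set $w^l=b$, $\theta_l=1/K+2/p$, and all other variables to zero. Write $b$ as a convex combination of the $\mathbf 1_T$. Some family $\mathcal D_l$ has total weight at most $1/K$, and then $\mathbf 1_T^Tb\le p/K+2$ for all $T\in\mathcal D_l$. So the $l$th map is feasible at $b$, which proves the second inequality.

Now take any feasible affine policy, and let $\bar b$ be the common mean of the families. Then
$$\theta_l(\bar b)=\mathbb E_{T\in\mathcal D_l}\,\theta_l(\mathbf 1_T)\ge\frac1p\,\mathbb E_{T\in\mathcal D_l}\,\mathbf 1_T^Tw^l(\mathbf 1_T)=\frac1p\,\mathbb E_{T\in\mathcal D_1}\,\mathbf 1_T^Tw^l(\mathbf 1_T).$$
The last equality holds because $b^Tw^l(b)$ is a polynomial of degree at most two. Summing over $l$ and using $\sum_lw^l(\mathbf 1_T)\ge\mathbf 1_T$ gives $\sum_l\theta_l(\bar b)\ge1$. □

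## 6 Conclusions

The count of degrees of freedom in [8] has an exact quantitative form. In model (1), each extreme point or facet beyond those of a simplex adds one to the largest possible gap of affine policies, when the dimension is unrestricted. Each nonlinear term likewise adds one to the largest possible gain over them. The bound for nonlinear terms holds instance by instance, so an instance with gap $\gamma$ admits no optimal policy with fewer than $\gamma-1$ such terms.

For $K$ affine policies we have determined the largest gain only up to logarithmic factors: its supremum lies between $K$ and $O(K\log^2K)$. We do not know whether it equals $K$, or whether linear growth persists when $B\ge0$.
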